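\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*),ref=\alph*}

\newcommand{\vep}{\varepsilon}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\indic}{\mathbf{1}}

\begin{document}

\title[The Digital Annealer's Algorithm with dynamic offset]{The Digital Annealer's Algorithm with dynamic offset: necessary and sufficient conditions for convergence}
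\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fujitsu's Digital Annealer searches for ground states by combining parallel Metropolis trials with a dynamic offset, an energy discount that grows while the configuration is stuck and is reset by every flip. Its convergence theory has so far left the offset out. In this paper, we include it, for an arbitrary Hamiltonian and cooling schedule, with offset increments that are either constant, or nonincreasing and at most of the order of the temperature. We give a necessary and sufficient condition for the ground states to be visited infinitely often almost surely. Under a non-resonance assumption, which is automatic for constant increments, we also give one for convergence in probability. Zero increments yield the theorem of Fukushima-Kimura, Kawamoto, Noda and Sakai. Positive increments can lower the critical cooling constant strictly below that of simulated annealing, while increments that decay too slowly can rule out convergence under every cooling schedule.
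\end{abstract}

\maketitle

\section{Introduction}

Many discrete optimization tasks can be rewritten as the minimization of an Ising Hamiltonian, which has made the search for ground states a common target for algorithms and special-purpose hardware. The reference method is simulated annealing (SA) \cite{KGV,Cerny}, which runs the Metropolis dynamics while the inverse temperature $\beta_k$ increases to infinity. Hajek \cite{Hajek} determined how fast this may be done: SA converges in probability to the ground states exactly when
\begin{equation}\label{eq:hajek}
\sum_{k\ge1}e^{-\beta_k\gamma^*}=\infty,
\end{equation}
where $\gamma^*$ is the largest depth of a non-global local minimum.

The theory was later extended to finite Markov chains whose transition probabilities are comparable to fixed powers of $e^{-\beta_k}$. Tsitsiklis \cite{Tsitsiklis} characterized their convergent schedules, and Connors and Kumar \cite{CK} studied almost sure hitting by balancing the flow across cuts. Trouv\'e \cite{Trouve} and Catoni \cite{Catoni} developed a finite-time theory from the ideas of Freidlin and Wentzell \cite{FW}. Several modifications of SA have also been examined. Rejected moves can be skipped \cite{Greene}, which changes the stationary distribution of the sequence of visited states \cite{Rosenthal}. Choi \cite{Choi1,Choi2} showed that changing the jump rates or the landscape can permit faster cooling.

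The first-generation Digital Annealer's Algorithm (DA) \cite[Algorithm 2]{DA} changes the update rule of SA in two ways. It tests all spin flips in parallel and performs one of those accepted. It also keeps a \emph{dynamic offset}, which is subtracted from every energy difference, is increased whenever all flips are rejected, and returns to zero after a flip. Fukushima-Kimura, Kawamoto, Noda and Sakai \cite[Theorem 2.1]{FKNS} proved that, with the offset switched off, the DA converges if and only if \eqref{eq:hajek} holds. They left open the algorithm with offset, whose configurations do not form a Markov chain. Recently, Fukushima-Kimura and Sakai \cite{FS} showed that the DA also has the same optimal finite-time exponent as SA, again with the offset switched off. Neither the convergence criterion nor this exponent distinguishes the two algorithms, and we know of no convergence theorem that includes the offset.

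In this paper, we prove such a theorem. It contains \cite[Theorem 2.1]{FKNS} as the case of zero increments, and it shows that the offset changes the criterion. With a constant positive increment, as in \cite{DA}, the current configuration cannot converge to the ground states unless two of them are neighbors. However, if the increment is small, $\gamma^*>0$, and no flip has zero energetic cost, a ground state is found almost surely under logarithmic schedules that violate \eqref{eq:hajek}. Letting the increments vanish at a suitable rate restores convergence and can preserve the gain. On some Ising models with $\gamma^*>0$, even $\beta_k=k$ becomes admissible.

For a constant increment, the pair formed by the configuration and the offset is a finite chain with rare transitions, so the existence of critical constants is to be expected from \cite{Tsitsiklis,CK}. For vanishing increments, the offset takes unboundedly many values and the waiting times need not be powers of $e^{\beta_k}$, so those results do not apply. We treat both cases by one argument. It turns the cut balance idea of \cite{CK} into a quantitative comparison between numbers of flips, and it does not use Hajek's theorem.

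\section{Digital Annealer's Algorithm with dynamic offset}\label{sec:DA}

Let $V$ be a set of $n\ge1$ vertices, let $\Omega=\{-1,+1\}^V$, and let $H:\Omega\to\mathbb{R}$ be nonconstant. The main example is the Ising Hamiltonian $-\frac12\sum_{x,y}J_{x,y}\sigma_x\sigma_y-\sum_xh_x\sigma_x$, but this form is not needed. We subtract a constant so that $\min H=0$, and write $\GS=\{H=0\}$ for the set of ground states. Let $\bs^x$ be the configuration $\bs$ with its spin at $x$ reversed. We call the ordered pair $(\bs,\bs^x)$ a \emph{flip}, and put
\[
E_x(\bs)=H(\bs^x)-H(\bs),\qquad m(\bs)=\min_{x\in V}E_x(\bs)^+ .
\]
Thus $m(\bs)>0$ exactly at the strict local minima. For $\bs\notin\GS$, let $D(\bs)$ be the least number such that some path of flips from $\bs$ to $\GS$ has all its energies at most $H(\bs)+D(\bs)$. Hajek's constant can then be written as $\gamma^*=\max_{\bs\notin\GS}D(\bs)$.

Fix a \emph{cooling schedule} $0<\beta_1\le\beta_2\le\cdots$ with $\beta_k\to\infty$, and a sequence of \emph{increments} $\delta_k\ge0$. The algorithm starts from a configuration $X_0$ with arbitrary law and from the offset $O_1=0$. At step $k\ge1$, the vertices are declared eligible independently, the vertex $x$ with probability
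\begin{equation}\label{eq:eligible}
\exp\big(-\beta_k(E_x(X_{k-1})-O_k)^+\big).
\end{equation}
If there are eligible vertices, one of them, say $x$, is drawn uniformly, and $X_k=X_{k-1}^x$ and $O_{k+1}=0$. Otherwise the step is a \emph{rejection}, and $X_k=X_{k-1}$ and $O_{k+1}=O_k+\delta_{k+1}$. We always assume that the increments belong to one of two regimes:
\begin{itemize}
\item[(I)] $\delta_k=\delta$ for all $k$, where $\delta>0$;
\item[(II)] $(\delta_k)$ is nonincreasing and $\sup_k\beta_k\delta_k<\infty$.
\end{itemize}
Regime (I) is the algorithm of \cite{DA}. Regime (II) includes $\delta_k\equiv0$, the chain of \cite{FKNS,FS}.

We first introduce a landscape that governs where the process goes when it moves. Let $\bar m(\bs)=\delta\lceil m(\bs)/\delta\rceil$ in regime (I) and $\bar m(\bs)=m(\bs)$ in regime (II), and give each flip the cost
\[
c(\bs,\bs^x)=(E_x(\bs)-\bar m(\bs))^+ .
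\]
In regime (I), let $W(\bs)$ be the least total cost of a spanning tree of the hypercube with all its edges directed toward $\bs$. This is the virtual energy of \cite{FW,Trouve,Catoni} for the cost $c$. In regime (II), let $W=H+m$. The \emph{level} of a flip and the \emph{exit level} of a nonempty set $A\subseteq\Omega$ are
\[
\ell(\bs,\bs^x)=W(\bs)+c(\bs,\bs^x),\qquad \ell(A)=\min\{\ell(\bs,\bs^x):\bs\in A,\ \bs^x\notin A\},
\]
with $\ell(\Omega)=\infty$. Every configuration has a flip of cost zero, so $\ell(\{\bs\})=W(\bs)$. For $\bs\ne\bt$, let $\Phi(\bs,\bt)$ be the least $\lambda$ such that some path from $\bs$ to $\bt$ uses only flips of level at most $\lambda$. Put $\Phi(\bs,\bs)=-\infty$.

\begin{lemma}\label{lem:balance}
We have $\ell(A)=\ell(\Omega\setminus A)$ whenever $\emptyset\ne A\ne\Omega$, and $\Phi$ is symmetric.
\end{lemma}

\begin{proof}
In regime (II), $\ell(\bs,\bs^x)=\max\{H(\bs),H(\bs^x)\}$, which gives the first claim. In regime (I), consider the chain that performs each flip with probability $n^{-1}e^{-\beta c}$. The stationary probability of $\bs$ for an irreducible finite chain is proportional to the sum, over the spanning trees directed toward $\bs$, of the products of the transition probabilities \cite[Chapter 6, Lemma 3.1]{FW}. Here that sum is of order $e^{-\beta W(\bs)}$. Equating the stationary flows out of and into $A$ and letting $\beta\to\infty$ gives the claim.

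If $\lambda=\Phi(\bs,\bt)<\Phi(\bt,\bs)$, then $A=\{\bx:\Phi(\bt,\bx)\le\lambda\}$ contains $\bt$ but not $\bs$. Hence $\ell(A)>\lambda\ge\ell(\Omega\setminus A)$, a contradiction.
\end{proof}

For each real $\lambda$, the relation $\Phi(\bs,\bt)\le\lambda$ is therefore an equivalence. Borrowing Hajek's term, we call its classes \emph{cups}. The singletons and $\Omega$ are cups, and any two cups are nested or disjoint. In regime (II), the cups with at least two elements are connected components of sublevel sets of $H$. Two further properties follow directly from the definition. If $\bs\ne\bt$ lie in a cup $C$, then
\begin{equation}\label{eq:incup}
W(\bs)\le\Phi(\bs,\bt)<\ell(C).
\end{equation}
Moreover, if $C\ne\Omega$, the smallest cup strictly containing $C$ is a class at level $\ell(C)$.

Next, we introduce the scale of the waiting time at $\bs$. Let $\phi(z)=z^{-1}\log(1+z)$, with $\phi(0)=1$, and set
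\[
T_k(\bs)=\begin{cases}1&\text{in regime (I),}\\
e^{\beta_km(\bs)}\,\phi\big(\beta_k\delta_ke^{\beta_km(\bs)}\big)&\text{in regime (II).}\end{cases}
\]
The \emph{weights} and the \emph{escape rates} are
\[
\mu_k(\bs)=e^{-\beta_kW(\bs)}T_k(\bs),\qquad \mu_k(C)=\sum_{\bs\in C}\mu_k(\bs),\qquad \rho_k(C)=\frac{e^{-\beta_k\ell(C)}}{\mu_k(C)}.
\]
Without offset, $\mu_k$ is the Gibbs weight $e^{-\beta_kH}$.

\begin{definition}[Trap]
A cup $C$ with $|C|\ge2$ is a trap if $\sum_k\rho_k(C)<\infty$. In particular, $\Omega$ is a trap. A singleton $\{\bs\}$ is a trap if, for some $r\ge1$,
\begin{equation}\label{eq:single}
\sum_{k\ge r}\exp\big(-\beta_k(m(\bs)-\delta_{r+1}-\dots-\delta_k)\big)<\infty .
\end{equation}
\end{definition}

\begin{definition}[Non-resonance]
The increments are non-resonant if, for all $\bg\in\GS$ and $\bs\notin\GS$ with $W(\bs)\le W(\bg)$,
\begin{equation}\label{eq:NR}
\text{either}\quad\mu_k(\bg)=O(\mu_k(\bs))\quad\text{or}\quad\beta_k\delta_ke^{\beta_k(W(\bg)-H(\bs))}\to0 .
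\end{equation}
\end{definition}

Constant increments are always non-resonant: the first alternative holds if $\delta>0$, and the second if $\delta=0$. For vanishing increments with $\beta_k\delta_k\to0$, we will see in Section \ref{sec:weights} that it is enough for the exponent $\beta_k^{-1}\log(1/\delta_k)$ to have a limit outside a certain finite set. Our main result, proved in Section \ref{sec:proof}, is the following.

\begin{theorem}\label{thm:main}
Let $(\beta_k)$ be any cooling schedule, let $(\delta_k)$ be in regime {\rm(I)} or {\rm(II)}, and let $X_0$ have any law.
\begin{enumerate}
\item We have
\begin{equation}\label{eq:hit}
\PP(X_k\in\GS\text{ for infinitely many }k)=1
\end{equation}
if and only if every trap contains a ground state.
\item If the increments are non-resonant, then
\begin{equation}\label{eq:conv}
\lim_{k\to\infty}\PP(X_k\in\GS)=1
\end{equation}
holds if and only if
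\begin{equation}\label{eq:crit}
\lim_{k\to\infty}\frac{\mu_k(C\cap\GS)}{\mu_k(C)}=1\quad\text{for every trap }C.
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) is relevant when the best configuration seen so far is recorded, and part (b) when the current one is returned. Without offset, both conditions reduce to \eqref{eq:hajek}. With offset they differ from each other and from \eqref{eq:hajek}, as we now show.

\section{Weights and critical constants}\label{sec:weights}

From now on, $K$ denotes a finite constant that depends only on $H$, $(\beta_k)$ and $(\delta_k)$, and may change from line to line. A sequence is \emph{exponentially small} if it is $O(e^{-\vep\beta_k})$ for some $\vep>0$.

The function $\phi$ is decreasing, $z\phi(z)$ is increasing, and $(1+z)^{-1}\le\phi(z)\le1$. In regime (II) it follows that
\begin{equation}\label{eq:mu}
e^{\beta_kH(\bs)}\le\frac1{\mu_k(\bs)}\le e^{\beta_kH(\bs)}+\beta_k\delta_ke^{\beta_kW(\bs)},\qquad T_k(\bs)\ge\frac1K,
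\end{equation}
and also
\begin{equation}\label{eq:dT}
\delta_kT_k(\bs)=\beta_k^{-1}\log\big(1+\beta_k\delta_ke^{\beta_km(\bs)}\big)\le K .
\end{equation}
In this regime, we call $\bs$ \emph{driven} if there is $\vep>0$ such that $\delta_k\ge e^{-\beta_k(m(\bs)-\vep)}$ for all large $k$. By \eqref{eq:dT}, this is equivalent to $\inf_k\delta_kT_k(\bs)>0$. In both regimes, the weight $\mu_k(\bg)$ of a ground state is a nonincreasing function of $W(\bg)$.

\begin{lemma}\label{lem:weights}
In regime {\rm(II)}, let $\bg\in\GS$, $\bs\notin\GS$ and $\bt\in\Omega$.
\begin{enumerate}
\item If $W(\bt)>W(\bg)$ and $\mu_k(\bt)$ is exponentially small, then so is $\mu_k(\bt)/\mu_k(\bg)$. The second hypothesis always holds for $\bt\notin\GS$.
\item If $\beta_k\delta_ke^{\beta_k(W(\bg)-H(\bs))}\to0$, then $\mu_k(\bs)\le e^{-\beta_kH(\bs)}=o(\mu_k(\bg))$.
\item If $\mu_k(\bg)=O(\mu_k(\bs))$, then $W(\bs)\le W(\bg)$ and $\bg$ is driven. If moreover $W(\bs)=W(\bg)$, then $\bs$ is driven.
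\item If $W(\bs)\le W(\bg)$, and $\delta_k\ge e^{-\alpha\beta_k}$ for some $\alpha<W(\bg)-H(\bs)$ and all large $k$, then $\mu_k(\bg)=O(\mu_k(\bs))$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:mu}, $1/\mu_k(\bg)\le1+\beta_k\delta_ke^{\beta_kW(\bg)}$, which gives (b). Together with \eqref{eq:dT}, it also gives
\[
\mu_k(\bt)/\mu_k(\bg)\le\mu_k(\bt)+K\beta_ke^{-\beta_k(W(\bt)-W(\bg))},
\]
and hence (a). In (c), the inequality $W(\bs)\le W(\bg)$ follows from (a), and $\bg$ is driven because $1+\beta_k\delta_ke^{\beta_km(\bg)}\ge e^{\beta_kH(\bs)}/K$. If $W(\bs)=W(\bg)$, then $T_k(\bg)=O(T_k(\bs))$, so $\bs$ is driven too.

In (d), if $W(\bs)=W(\bg)$, then $m(\bs)>\alpha$. Thus $\bs$ is driven and $T_k(\bg)\le K/\delta_k=O(T_k(\bs))$. If $W(\bs)<W(\bg)$, then
\[
\mu_k(\bg)/\mu_k(\bs)\le K\delta_k^{-1}e^{-\beta_kW(\bg)}\big(e^{\beta_kH(\bs)}+\beta_k\delta_ke^{\beta_kW(\bs)}\big)\to0.\qedhere
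\]
\end{proof}

Suppose that $\beta_k\delta_k\to0$, and put $\alpha_k=\beta_k^{-1}\log(1/\delta_k)$. The increments are then non-resonant whenever $[\liminf\alpha_k,\limsup\alpha_k]$ contains no positive number of the form $\lambda=W(\bg)-H(\bs)$, with $\bg$ and $\bs$ as in \eqref{eq:NR}. Indeed, $\lambda\ge0$ for such a pair. The second alternative holds if $\lambda=0$ or $\lambda<\liminf\alpha_k$, and the first holds by part (d) if $\lambda>\limsup\alpha_k$.

We also note that non-resonance implies, for all $\bg\in\GS$ and $\bs\notin\GS$, that
\begin{equation}\label{eq:dich}
\text{either}\quad\mu_k(\bg)=O(\mu_k(\bs))\quad\text{or}\quad\mu_k(\bs)=o(\mu_k(\bg)).
\end{equation}
This is clear in regime (I), and follows from parts (a) and (b) in regime (II).

The rest of this section consists of applications and is not used in Section \ref{sec:proof}. Let $\Phi(\bs,\GS)=\min_{\bg\in\GS}\Phi(\bs,\bg)$. For $\bs\notin\GS$, this is the largest exit level of a cup that contains $\bs$ and avoids $\GS$. Hence, for any function $\widetilde H$ on $\Omega$, the depths $d(C)=\ell(C)-\min_C\widetilde H$ of the cups satisfy
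\begin{equation}\label{eq:depth}
\max_{C\cap\GS=\emptyset}d(C)=\max_{\bs\notin\GS}\big[\Phi(\bs,\GS)-\widetilde H(\bs)\big].
\end{equation}

\begin{prop}[Constant increments]\label{prop:const}
Let $\delta_k\equiv\delta\ge0$. Take $\widetilde H=H$ if $\delta=0$ and $\widetilde H=W$ if $\delta>0$. Let $\hat\gamma_\delta$ be the number \eqref{eq:depth}, and let $\gamma_\delta\in[0,\infty]$ be the largest depth of a cup on which $\widetilde H$ has a minimizer outside $\GS$. Then, for every cooling schedule,
\[
\eqref{eq:hit}\iff\sum_ke^{-\beta_k\hat\gamma_\delta}=\infty,\qquad\qquad\eqref{eq:conv}\iff\sum_ke^{-\beta_k\gamma_\delta}=\infty .
\]
These constants have the following properties.
\begin{enumerate}
\item $\hat\gamma_0=\gamma_0=\gamma^*$.
\item If $\delta>0$ and no two ground states are neighbors, then $\gamma_\delta=\infty$.
\item $\lim_{\delta\downarrow0}\hat\gamma_\delta=\max_{\bs\notin\GS}[D(\bs)-m(\bs)]$. This limit is strictly less than $\gamma^*$ if $\gamma^*>0$ and $E_x(\bs)\ne0$ for all $x$ and $\bs$.
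\end{enumerate}
\end{prop}

\begin{proof}
Here $\mu_k=e^{-\beta_k\widetilde H}$, and a cup $C$ is a trap exactly when $\sum_ke^{-\beta_kd(C)}<\infty$. This includes singletons: their depth is $m(\bs)$ if $\delta=0$, while for $\delta>0$ their depth is zero and \eqref{eq:single} fails. The equivalences now follow from Theorem \ref{thm:main}, and (a) follows from \eqref{eq:depth}.

In (b), the number of consecutive rejections is bounded, and every flip from $\GS$ leaves $\GS$. So there is $L$ such that any $L$ consecutive configurations include one outside $\GS$, and \eqref{eq:conv} fails for every schedule. Taking $\beta_k=\log\log(k+2)$ shows that $\gamma_\delta=\infty$.

As $\delta\downarrow0$, the costs of regime (I) tend to those of regime (II). For the latter, a spanning tree $\mathcal T$ directed toward $\bs$ has cost
\[
\sum_{\{\bx,\bt\}\in\mathcal T}\max\{H(\bx),H(\bt)\}-\sum_{\bx\ne\bs}(H+m)(\bx),
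\]
whose minimum over $\mathcal T$ is $(H+m)(\bs)$ plus a constant. Since $\Phi(\bs,\GS)-W(\bs)$ is continuous in the costs and unchanged when a constant is added to $W$, the limit in (c) follows. If $D(\bs)=\gamma^*>0$, then $\bs$ has no neighbor $\bt$ of lower energy. Indeed, $\bt\in\GS$ would give $D(\bs)=0$, and $\bt\notin\GS$ would give $D(\bt)>D(\bs)$. If no $E_x(\bs)$ vanishes, we conclude that $m(\bs)>0$ at every maximizer of $D$.
\end{proof}

Part (a) recovers \cite[Theorem 2.1]{FKNS}. The condition $E_x(\bs)\ne0$ in (c) holds for Ising models with any couplings and Lebesgue almost every choice of fields. For such a model with $\gamma^*>0$, take $\delta>0$ small and $\beta_k=\gamma^{-1}\log(k+1)$ with $\hat\gamma_\delta<\gamma<\gamma^*$. Then the DA with offset satisfies \eqref{eq:hit}, and the DA without offset does not.

Next, we determine how fast the increments must vanish for the current configuration to converge. Suppose that $m$ takes a single value $m_*>0$ on $\GS$, as it does when the ground state is unique, and set
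\[
\kappa=\max\{m_*-H(\bs):\bs\notin\GS,\ H(\bs)+m(\bs)\le m_*\}.
\]
A lowest neighbor of a ground state is admissible in this maximum, so $0\le\kappa<m_*$.

\begin{prop}[Vanishing increments]\label{prop:vanish}
Assume regime {\rm(II)}, and that $m=m_*>0$ on $\GS$.
\begin{enumerate}
\item If $\beta_k\delta_ke^{\kappa\beta_k}\to0$, then \eqref{eq:conv} holds if and only if every trap contains a ground state.
\item If $\delta_k\ge e^{-\alpha\beta_k}$ for some $\alpha<\kappa$ and all large $k$, then \eqref{eq:conv} fails.
\item If $\beta_k=\gamma^{-1}\log(k+1)$ and $\delta_k=e^{-\alpha\beta_k}$, where $\gamma>0$ and $\alpha>\kappa$, then \eqref{eq:conv} holds if and only if
\[
\gamma\ge\max_{\bs\notin\GS}\big[D(\bs)-(m(\bs)-\alpha)^+\big].
\]
\end{enumerate}
\end{prop}

\begin{proof}
In (a), the second alternative of \eqref{eq:NR} always holds. Lemma \ref{lem:weights}(a) and (b) give $\mu_k(\bs)=o(\mu_k(\bg))$ for all $\bs\notin\GS$ and $\bg\in\GS$, so the claim follows from Theorem \ref{thm:main}(b). Part (b) follows from Lemma \ref{lem:weights}(d) and Proposition \ref{prop:nec} below, with $C=\Omega$.

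For (c), take $\widetilde H=H+(m-\alpha)^+=\max\{H,W-\alpha\}$. By \eqref{eq:mu} and \eqref{eq:dT},
\[
(1+\beta_k)^{-1}e^{-\beta_k\widetilde H}\le\mu_k\le Ke^{-\beta_k\widetilde H}.
\]
Hence a cup with at least two elements is a trap exactly when $d(C)>\gamma$. The same holds for a singleton, whose depth is $\min\{m(\bs),\alpha\}$, by inspection of \eqref{eq:single}. Now apply (a) and \eqref{eq:depth}.
\end{proof}

The threshold in (c) never exceeds $\gamma^*$, and it is strictly smaller when $m>\alpha$ at every maximizer of $D$. The following example shows that the gain can be much larger than a constant factor.

\begin{example}
Let $n\ge3$, $J_{x,y}=1$ for $x\ne y$, and $h_x=n-2$. A configuration with $j$ negative spins has energy $2j(2n-2-j)$. This increases up to $j=n-1$ and then drops by $2$, so the ground state is unique and $\gamma^*=2$. The only configurations outside $\GS$ with $H+m\le m_*$ are those with $j=1$, whence $\kappa=0$. Every cup with at least two elements contains the ground state, and no singleton is a trap if $\sum_k\delta_k=\infty$. By Proposition \ref{prop:vanish}(a), convergence \eqref{eq:conv} holds for
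\[
\beta_k=k,\qquad\delta_k=\frac1{k\log(k+1)} .
\]
On the same model, SA and the DA without offset converge only if $\sum_ke^{-2\beta_k}=\infty$.
\end{example}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first relate the time spent at a configuration to the number of flips from it. We then compare the numbers of flips from different configurations, and use this to study exits from cups.

Let $\cF_k$ be the $\sigma$-field generated by $X_0,\dots,X_k$. The offset $O_k$ is $\cF_{k-1}$-measurable. A \emph{random interval} is a set of steps $\Lambda=(S,S']$, where $S\le S'$ are bounded stopping times. Our estimates on random intervals use only the conditional law of each step given the past. They therefore remain true, with the same constants, after conditioning on an event in $\cF_S$ of positive probability.

A \emph{stay} at $\bs$ is a maximal run of consecutive steps $k$ with $X_{k-1}=\bs$. If its first step is $r$, then $O_k=\delta_{r+1}+\dots+\delta_k$ throughout. Let $N_k(\bs,\bs^x)$ be the indicator that step $k$ is the flip $(\bs,\bs^x)$, and let $N_k(\bs)=\sum_xN_k(\bs,\bs^x)$.

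On $\{X_{k-1}=\bs\}$, write $p_x$ for the probability \eqref{eq:eligible}, and put
\[
q_k=\max_xp_x=\exp\big(-\beta_k(m(\bs)-O_k)^+\big).
\]
Given $\cF_{k-1}$, some flip occurs with probability in $[q_k,nq_k]$, and the flip at $x$ occurs with probability in $[p_x/n,p_x]$. Moreover,
\[
p_x/q_k=\exp\big(-\beta_k(E_x(\bs)-\max\{m(\bs),O_k\})^+\big).
\]
A flip is certain once the offset reaches $m(\bs)$. Hence $O_k\le\bar m(\bs)$ in regime (I), and $O_k\le m(\bs)+\delta_k$ in regime (II). Consequently,
\begin{equation}\label{eq:up}
\EE[N_k(\bs,\bs^x)\mid\cF_{k-1}]\le Ke^{-\beta_kc(\bs,\bs^x)}\,\EE[N_k(\bs)\mid\cF_{k-1}].
\end{equation}
In regime (II), and in regime (I) on the event $\{O_k=\bar m(\bs)\}$, we also have
\begin{equation}\label{eq:low}
\EE[N_k(\bs,\bs^x)\mid\cF_{k-1}]\ge n^{-2}e^{-\beta_kc(\bs,\bs^x)}\,\EE[N_k(\bs)\mid\cF_{k-1}].
\end{equation}

Since the two sequences may be irregular, we cut time into pieces on which they hardly change. Let $M=1+\max m$ and $\bar\delta_k=\max\{\delta_k,e^{-M\beta_k}\}$. The sequence $\beta_k-\log\bar\delta_k$ is a sum of two nondecreasing sequences, tends to infinity, and is at most $(M+1)\beta_k$. The nonempty level sets of its integer part are finite intervals, which we call \emph{epochs}. Write $\beta_I$ and $\bar\delta_I$ for the values at the first step of an epoch $I$. Then $\beta_k\le\beta_I+1$ and $\bar\delta_k\ge\bar\delta_I/e$ for $k\in I$, and
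\begin{equation}\label{eq:epochs}
\sum_Ie^{-\vep\beta_I}<\infty\qquad\text{for every }\vep>0.
\end{equation}

\begin{lemma}\label{lem:hold}
On each epoch, $T_k(\bs)$ and $\mu_k(\bs)$ vary by at most a factor $K$. If $\Lambda$ is a random interval contained in an epoch $I$, then
\[
\nu=\EE\sum_{k\in\Lambda}N_k(\bs)\qquad\text{and}\qquad u=\EE\sum_{k\in\Lambda}\frac{\indic\{X_{k-1}=\bs\}}{T_k(\bs)}
\]
satisfy $u\le K(\nu+1)$ and $\nu\le K(u+1)$.
\end{lemma}

\begin{proof}
Call a nonempty intersection of $\Lambda$ with a stay at $\bs$ a \emph{visit}, and let $R$ be the number of visits. Then $\nu\le\EE R\le\nu+1$, and the event that a visit begins at step $k$ belongs to $\cF_{k-1}$. In regime (I), visits have bounded length and the claims are clear.

In regime (II), write $m=m(\bs)$ and $v=1+1/\beta_1$, so that $\beta_k\le v\beta_I$ on $I$. Put
\[
\theta=\beta_I\bar\delta_I,\qquad z=\theta e^{\beta_Im},\qquad T=e^{\beta_Im}\phi(z)=\theta^{-1}\log(1+z).
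\]
If $\bar\delta_k\ne\delta_k$, then $\beta_k\bar\delta_ke^{\beta_km}\le\beta_ke^{-\beta_k}<1$. Thus replacing $\delta_k$ by $\bar\delta_k$ changes $T_k(\bs)$ by a bounded factor. The monotonicity of $\phi(z)$ and $z\phi(z)$ now gives $T/K\le T_k(\bs)\le KT$ on $I$. This proves the first claim, and shows that $T\ge1/K$.

If $z\le e$, then $q_k\ge e^{-\beta_km}\ge e^{-M}\phi(e)/T$ throughout a visit. If $z>e$, then $\beta_k\bar\delta_ke^{\beta_km}>1$ on $I$, so $\delta_k=\bar\delta_k\ge\bar\delta_I/e$. After $\lceil eT\rceil$ rejections in a visit, we then have $\beta_kO_k\ge\log(1+z)$, and therefore
\[
q_k\ge\min\{1,e^{-M}e^{-\beta_Im}(1+z)\}\ge\min\{1,e^{-M}/T\}.
\]
In both cases, each visit has conditional mean length at most $KT$. Hence $u\le K\,\EE R$.

Conversely, let $j=\lfloor T/(2nv)\rfloor$. Every visit after the first begins with offset zero. It ends by a flip within $j$ steps with conditional probability at most
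\[
n\sum_{i=0}^{j-1}e^{-\beta_Im+vi\theta}\le\frac{n(e^{vj\theta}-1)}z\le\frac{n\big((1+z)^{1/(2n)}-1\big)}z\le\frac12 .
\]
Apart from such visits, the first visit and the last visit, each visit has length at least $j+1$. The expected total length is thus at least $(j+1)(\EE R/2-2)$, which gives $\EE R\le K(u+1)$.
\end{proof}

For a random interval $\Lambda$ and a real number $\lambda$, define
\[
F^\lambda_\Lambda(\bs)=\EE\sum_{k\in\Lambda}e^{-\beta_k(\lambda-W(\bs))}N_k(\bs),\qquad
G^\lambda_\Lambda(\bs)=\EE\sum_{k\in\Lambda}\frac{e^{-\beta_k\lambda}}{\mu_k(\bs)}\indic\{X_{k-1}=\bs\}.
\]
By \eqref{eq:up},
\begin{equation}\label{eq:flips}
\EE\big[\text{number of flips from $\bs$ during $\Lambda$ of level at least $\lambda$}\big]\le KF^\lambda_\Lambda(\bs).
\end{equation}
By a \emph{level} we now mean one of the finitely many levels of flips. These include all values of $W$. Fix $\eta>0$ such that distinct levels differ by at least $\eta$. Let $\Delta_\Lambda$ be the sum of $e^{-\eta\beta_I}$ over the epochs $I$ that meet $\Lambda$ with positive probability. By \eqref{eq:epochs}, $\Delta_\Lambda\le K$, and $\Delta_\Lambda\to0$ uniformly over $\Lambda\subset(s,\infty)$ as $s\to\infty$.

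\begin{lemma}\label{lem:FG}
Let $\lambda$ be a level, and write $F=F^\lambda_\Lambda(\bs)$ and $G=G^\lambda_\Lambda(\bs)$.
\begin{enumerate}
\item If $\lambda>W(\bs)$, then $F\le K(G+\Delta_\Lambda)$ and $G\le K(F+\Delta_\Lambda)$.
\item Let $\lambda=W(\bs)$ and $\Lambda=(0,t]$. In regime {\rm(I)}, or if $\bs$ is driven, $F\le K(G+1)$ and $G\le K(F+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Lemma \ref{lem:hold} to $\Lambda\cap I$, multiply by $e^{-\beta_I(\lambda-W(\bs))}\le e^{-\eta\beta_I}$, and sum over the epochs. Part (b) is clear in regime (I), where stays have bounded length.

If $\bs$ is driven, $G$ is within a constant factor of $\EE\sum_{k\le t}\delta_k\indic\{X_{k-1}=\bs\}$. Each stay contributes at most $m(\bs)+2\delta_1$ to this sum, so $G\le K(F+1)$. Let $\vep$ be as in the definition of a driven configuration. For large $k$, we have $q_k\le e^{-\vep\beta_k/2}\delta_k$ as long as $O_k\le\vep/2$. A stay with a sufficiently late first step $r$ therefore ends with $O_k\le\vep/2$ with conditional probability at most $ne^{-\vep\beta_r/2}(\delta_1+\vep/2)\le1/2$. Every other completed stay contributes at least $\vep/2$ to the sum. Counting stays as in Lemma \ref{lem:hold} gives $F\le K(G+1)$.
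\end{proof}

The next lemma is the main estimate. As in \cite{CK}, it rests on the fact that exits from a set and entrances into it alternate.

\begin{lemma}\label{lem:compare}
Let $\lambda$ be a level, let $\Lambda$ be a random interval, and write $F=F^\lambda_\Lambda$. If $\Phi(\bs,\bt)\le\lambda$, then $F(\bs)\le K(F(\bt)+1)$. If $\Phi(\bs,\bt)<\lambda$, then $F(\bs)\le K(F(\bt)+\Delta_\Lambda)$.
\end{lemma}

\begin{proof}
Put $\Delta=\Delta_\Lambda$ if $\Phi(\bs,\bt)<\lambda$, and $\Delta=1$ otherwise. We may assume that $F(\bs)>F(\bt)$. List the values of $F$ in $[F(\bt),F(\bs)]$ as $f_0<\dots<f_p$. Since $p<|\Omega|$, it suffices to show that $f_i\le K(f_{i-1}+\Delta)$ for $1\le i\le p$.

The set $A=\{F\ge f_i\}$ contains $\bs$ but not $\bt$. By Lemma \ref{lem:balance},
\[
\lambda':=\ell(A)=\ell(\Omega\setminus A)\le\Phi(\bs,\bt)\le\lambda .
\]
So $\omega_k=e^{-\beta_k(\lambda-\lambda')}$ is nonincreasing, and almost surely $\omega_k\le\Delta$ on $\Lambda$. Pair each exit from $A$ during $\Lambda$, except the first, with the entrance that precedes it. Using \eqref{eq:up}, we obtain
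\begin{align*}
\EE\sum_{k\in\Lambda}\omega_k\indic\{X_{k-1}\in A,\,X_k\notin A\}
&\le\Delta+\EE\sum_{k\in\Lambda}\omega_k\indic\{X_{k-1}\notin A,\,X_k\in A\}\\
&\le\Delta+K\sum_{\bx\notin A}F(\bx)\le\Delta+Kf_{i-1}.
\end{align*}
Choose a flip $(\bx,\bx')$ of level $\lambda'$ that leaves $A$. Then $\omega_ke^{-\beta_kc(\bx,\bx')}=e^{-\beta_k(\lambda-W(\bx))}$ and $F(\bx)\ge f_i$. In regime (II), \eqref{eq:low} bounds the left-hand side from below by $n^{-2}F(\bx)$, and we are done.

In regime (I), it gives the lower bound $n^{-2}F^*$, where $F^*$ is defined like $F(\bx)$ with $N_k^*=\indic\{X_{k-1}=\bx,\,O_k=\bar m(\bx)\}$ in place of $N_k(\bx)$. Whatever its current offset, a stay at $\bx$ reaches the offset $\bar m(\bx)$ with conditional probability at least $1/K$. Indeed, this requires a bounded number of rejections, and at each of them $m(\bx)-O_k\ge m(\bx)-\bar m(\bx)+\delta>0$. Of the stays meeting a random interval $\Lambda'$, only the last can end after it. Hence
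\[
\EE\sum_{k\in\Lambda'}N_k(\bx)\le K\Big(1+\EE\sum_{k\in\Lambda'}N_k^*\Big).
\]
If $W(\bx)=\lambda$, then $\lambda'=\lambda$ and $\Delta=1$, and we take $\Lambda'=\Lambda$. If $W(\bx)<\lambda$, we take $\Lambda'=\Lambda\cap I$ and sum over the epochs as in Lemma \ref{lem:FG}(a). In both cases $F(\bx)\le K(F^*+\Delta)$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:cups}
Let $C\ne\Omega$ be a cup.
\begin{enumerate}
\item If $|C|\ge2$, then on $\{X_s\in C\}$ we have
\[
\PP\big(\text{no exit from $C$ during }(s,t]\mid\cF_s\big)\sum_{k=s+1}^t\rho_k(C)\le K .
\]
\item If $C$ is not a trap, then almost surely the process leaves $C$ after any time at which it is in $C$.
\item If $C$ is a trap, then almost surely there are only finitely many exits from $C$, and with positive probability $X_k\in C$ for all large $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $|C|\ge2$, and put $\lambda=\ell(C)$. Condition on a history up to time $s$ with $X_s\in C$. Let $\zeta$ be the next exit step and $\Lambda=(s,\zeta\wedge t]$. There is $\bt\notin C$ with $\Phi(\bs,\bt)\le\lambda$ for all $\bs\in C$, and $F^\lambda_\Lambda(\bt)=0$. By \eqref{eq:incup} and Lemmas \ref{lem:compare} and \ref{lem:FG}(a),
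\[
\EE\sum_{k\in\Lambda}\rho_k(C)\le\sum_{\bs\in C}G^\lambda_\Lambda(\bs)\le K .
\]
This proves (a), and (b) follows by letting $t\to\infty$.

For (c), let $I$ be an epoch and $\Lambda=I\cap(s,\infty)$. Choose $\bs_I\in C$ of largest weight at the first step of $I$, so that $\mu_k(C)\le K\mu_k(\bs_I)$ on $I$. By \eqref{eq:flips}, \eqref{eq:incup} and the same two lemmas, the expected number of exits from $C$ during $\Lambda$, given $\cF_s$, is at most
\[
K\sum_{\bs\in C}F^\lambda_\Lambda(\bs)\le K\big(G^\lambda_\Lambda(\bs_I)+e^{-\eta\beta_I}\big)\le K\Big(\sum_{k\in\Lambda}\rho_k(C)+e^{-\eta\beta_I}\Big).
\]
Summing over the epochs that meet $(s,\infty)$, we see that for large $s$ the conditional expected number of exits after time $s$ is at most $1/2$. Every flip has positive probability at every step, so a stay at any given configuration begins at arbitrarily late times with positive probability. Both claims of (c) follow.

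Now let $C=\{\bs\}$. Along a stay with first step $r$, the number $q_k$ is the minimum of $1$ and the $k$-th term of \eqref{eq:single}. If $C$ is not a trap, then $\sum_kq_k=\infty$ and the stay is almost surely finite. If $C$ is a trap, the sum in \eqref{eq:single} tends to zero as $r\to\infty$, because its terms are nonincreasing in $r$. Every sufficiently late stay is then infinite with conditional probability at least $1/2$, which gives (c).
\end{proof}

For a nonempty set $Z\subset\Omega$, let $\cA(Z)$ be the family of maximal cups disjoint from $Z$. It is a partition of $\Omega\setminus Z$.

\begin{lemma}\label{lem:exits}
Let $\Lambda\subset(s,\infty)$ be a random interval such that $X_{k-1}\notin Z$ for all $k\in\Lambda$, and let $A\in\cA(Z)$. The expected number of exits from $A$ during $\Lambda$ is at most $K$. The expected number of flips during $\Lambda$ that start in $A$ and have level greater than $\ell(A)$ is at most $Ke^{-\eta\beta_{s+1}}$.
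\end{lemma}

\begin{proof}
By maximality, the class at level $\ell(A)$ that contains $A$ meets $Z$, where $F^{\ell(A)}_\Lambda$ vanishes. Lemma \ref{lem:compare} gives $F^{\ell(A)}_\Lambda\le K$ on $A$. Now use \eqref{eq:flips} with $\lambda=\ell(A)$ and with $\lambda=\ell(A)+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
If a trap avoids $\GS$, then \eqref{eq:hit} fails by Lemma \ref{lem:cups}(c). Otherwise no member of $\cA(\GS)$ is a trap. Fix $s$, and let $\zeta$ be the first time $k\ge s$ with $X_k\in\GS$. Apply Lemma \ref{lem:exits} to $(s,\zeta\wedge t]$ and let $t\to\infty$. The number of exits from members of $\cA(\GS)$ between $s$ and $\zeta$ thus has finite mean. By Lemma \ref{lem:cups}(b), it is almost surely infinite on $\{\zeta=\infty\}$. Hence $\zeta<\infty$ almost surely, for every $s$.
\end{proof}

We turn to part (b). The following obstruction does not require non-resonance.

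\begin{prop}\label{prop:nec}
If some trap $C$ contains a configuration $\bs\notin\GS$ with $\mu_k(C\cap\GS)=O(\mu_k(\bs))$, then \eqref{eq:conv} fails.
\end{prop}

\begin{proof}
We may take $C$ to be the smallest trap containing $\bs$. We have $\liminf_k\PP(X_k\in C)>0$, by Lemma \ref{lem:cups}(c) if $C\ne\Omega$, so we may assume that $C$ meets $\GS$. Let $A$ be the largest cup with $\bs\in A\subsetneq C$, and put $\lambda=\ell(A)$. Then $A$ is not a trap, and $C$ is a class at level $\lambda$. For $\bg\in C\cap\GS$, we have
\[
W(\bs)\le W(\bg)\le\Phi(\bg,\bs)\le\lambda .
\]
The first inequality is clear in regime (I). In regime (II) it comes from Lemma \ref{lem:weights}(c), which also shows that $\bg$ is driven, and that $\bs$ is driven if $W(\bs)=\lambda$.

Let $a_k=e^{-\beta_k\lambda}/\mu_k(\bs)$. We claim that $\sum_ka_k=\infty$. If $|A|\ge2$, this holds because $a_k\ge\rho_k(A)$. If $A=\{\bs\}$, then $\lambda=W(\bs)$ and $a_k=1/T_k(\bs)$, which settles regime (I). In regime (II), $\bs$ is then driven and $a_k\ge\delta_k/K$. If $\sum_k\delta_k$ were finite, the terms of \eqref{eq:single} would be at most $\delta_k$ for large $r$, and $A$ would be a trap. This proves the claim.

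Lemma \ref{lem:FG} applies on $\Lambda=(0,t]$ to $\bs$ and to each $\bg\in C\cap\GS$. Combined with Lemma \ref{lem:compare}, it gives $G^\lambda_\Lambda(\bg)\le K(G^\lambda_\Lambda(\bs)+1)$. Since $\mu_k(\bg)\le K\mu_k(\bs)$, we get
\[
\sum_{k\le t}a_k\,\PP(X_{k-1}\in C\cap\GS)\le K+K\sum_{k\le t}a_k\,\PP(X_{k-1}=\bs).
\]
Under \eqref{eq:conv}, the probabilities on the left would have a positive lower limit, and those on the right would tend to zero. This contradicts $\sum_ka_k=\infty$.
\end{proof}

The converse needs one more estimate. The offset can make waiting times nearly deterministic, so we must show that departures from a configuration do not concentrate at particular times.

\begin{lemma}\label{lem:burst}
In regime {\rm(II)}, suppose that $0\le\lambda_0<m(\bx)$ and $\beta_k\delta_ke^{\lambda_0\beta_k}\to0$, and let $L>0$. The probability of a flip from $\bx$ during $(s,t]$ tends to zero as $s\to\infty$, uniformly over all $t$ with $\sum_{k=s+1}^te^{-\lambda_0\beta_k}\le L$.
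\end{lemma}

\begin{proof}
For $k\ge r$, let $q_k^r=\exp(-\beta_k(m(\bx)-\delta_{r+1}-\dots-\delta_k)^+)$, and let $Q^r_k=\sum_{j=r}^kq^r_j$, an empty sum being zero. Fix $y>0$, and then $\vep>0$ with $\vep(y+3)(L+1)\le1$. Choose $r_0$ such that $e^{-\beta_k(m(\bx)-\lambda_0)}\le\vep$ and $\beta_k\delta_ke^{\lambda_0\beta_k}\le\vep$ for $k\ge r_0$.

Let $r\ge r_0$ and $z_k=q^r_ke^{\lambda_0\beta_k}$, so that $z_r\le\vep$. If $z_{k-1}\le1$, then $\beta_k\ge\beta_{k-1}$ gives $z_k\le z_{k-1}e^{\beta_k\delta_k}$, and hence
\[
z_k-z_{k-1}\le\beta_k\delta_kz_k\le\vep q_k^r .
\]
By induction, $z_k\le\vep(1+Q^r_k)\le\vep(y+3)\le1$ as long as $Q^r_{k-1}\le y+1$. A second induction, over $k\in(s,t]$, shows that
\begin{equation}\label{eq:Q}
Q^r_s\le y\quad\Longrightarrow\quad Q^r_t-Q^r_s\le\vep(y+3)L .
\end{equation}

Consider the first stay at $\bx$ that meets $(s,t]$, if there is one, and let $r$ be its first step. A flip from $\bx$ occurs during $(s,t]$ only if this stay ends there. There are three cases.
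\begin{itemize}
\item Suppose that $r\ge r_0$ and $Q^r_s\le y$. By \eqref{eq:Q}, the stay ends during $(s,t]$ with conditional probability at most $n\vep(y+3)L$.
\item Suppose that $Q^r_s>y$, and let $r'$ be the largest integer with $Q^{r'}_s>y$. This integer is deterministic. The steps $r',\dots,s$ are all rejections at $\bx$, with offsets at least those of a stay begun at $r'$. This has probability at most $\exp(-Q_s^{r'})\le e^{-y}$.
\item Suppose that $r<r_0\le s$. If the stay ends, the first flip after step $r_0$ occurs at a finite time greater than $s$. The probability of this tends to zero as $s\to\infty$.
\end{itemize}
Let $s\to\infty$, then $\vep\to0$, and finally $y\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Suppose that \eqref{eq:crit} fails for a trap $C$. If $C$ avoids $\GS$, Proposition \ref{prop:nec} applies at once. Otherwise let $\bg$ minimize $W$ on $C\cap\GS$, so that it has the largest weight there. Some $\bs\in C\setminus\GS$ does not satisfy $\mu_k(\bs)=o(\mu_k(\bg))$. By \eqref{eq:dich}, Proposition \ref{prop:nec} applies again, and \eqref{eq:conv} fails.

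Conversely, assume \eqref{eq:crit} and fix $\bs_0\notin\GS$. We show that $\PP(X_t=\bs_0)\to0$.

\smallskip
\emph{Step 1: configurations of large weight.}
Since $\Omega$ is a trap, some $\bg\in\GS$ satisfies $\mu_k(\bs_0)=o(\mu_k(\bg))$. Among these ground states choose one with the largest value of $W$, and put
\[
w=W(\bg),\qquad Z=\{\bx\in\Omega:\mu_k(\bg)=O(\mu_k(\bx))\}.
\]
Ground states with $W\le w$ belong to $Z$. By \eqref{eq:dich}, ground states with $W>w$ have weight $O(\mu_k(\bs_0))$. We record two properties.
\begin{itemize}
\item[(P1)] If $W(\bt)>w$, then $\mu_k(\bt)/\mu_k(\bg)$ is exponentially small. In particular, $W\le w$ on $Z$.
\item[(P2)] If $\bt\notin Z$ and $W(\bt)\le w$, then we are in regime (II), and
\[
\beta_k\delta_ke^{\beta_k(w-H(\bt))}\to0,\qquad e^{-\beta_kH(\bt)}=o(\mu_k(\bg)),\qquad H(\bt)>\max_ZH .
\]
\end{itemize}
Property (P1) is clear in regime (I). In regime (II) it follows from Lemma \ref{lem:weights}(a), since either $\bt\notin\GS$ or $\mu_k(\bt)=O(\mu_k(\bs_0))$. In (P2), regime (I) or $\bt\in\GS$ would give $\bt\in Z$. So the second alternative of \eqref{eq:NR} holds, and Lemma \ref{lem:weights}(b) applies. The last inequality follows because $\mu_k(\bg)=O(e^{-\beta_kH(\bx)})$ for $\bx\in Z$.

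In particular, $\mu_k(\Omega\setminus Z)=o(\mu_k(\bg))$. The ground states in the member of $\cA(Z)$ containing $\bs_0$ have weight $O(\mu_k(\bs_0))$, so by \eqref{eq:crit} this member is not a trap. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\PP(X_t\in A)\to0\quad\text{for every $A\in\cA(Z)$ that is not a trap.}
\end{equation}
We use downward induction on $\lambda=\ell(A)$, assuming \eqref{eq:goal} for all larger exit levels. Let $\cB$ consist of the members of $\cA(Z)$ that are not traps and have exit level at most $\lambda$. Let $U$ be their union, and put
\[
b_k=e^{-\beta_k\lambda}/\mu_k(\bg),\qquad\lambda_0=\lambda-\min_UH .
\]
Note that $W\le\lambda$ on $U$. If $\lambda\le w$, then (P2) applies throughout $U$. In that case we are in regime (II), $\lambda_0\ge0$, and $\beta_k\delta_ke^{\lambda_0\beta_k}\to0$.

\smallskip
\emph{Step 2: choice of a time window.}
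Call a deterministic interval $(s,t]$ \emph{short} if there are $B\in\cB$ and a history up to time $s$, of positive probability and with $X_s\in B$, given which the probability of no exit from $B$ during $(s,t]$ exceeds $1/2$. Call it \emph{long} otherwise. We claim that, uniformly over short intervals as $s\to\infty$,
\begin{equation}\label{eq:window}
\sum_{k=s+1}^tb_k\to0,\qquad\text{and}\qquad\sum_{k=s+1}^te^{-\lambda_0\beta_k}=O(1)\quad\text{if }\lambda\le w .
\end{equation}
Let $B$ be as in the definition. All the following sums run over $(s,t]$.
\begin{itemize}
\item If $|B|\ge2$, then $\sum\rho_k(B)\le K$ by Lemma \ref{lem:cups}(a). Moreover $b_k=o(\rho_k(B))$, and in regime (II) we have $e^{-\lambda_0\beta_k}\le|\Omega|\rho_k(B)$ by \eqref{eq:mu}.
\item If $B=\{\bt\}$ and $W(\bt)\le w$, then $\sum e^{-\beta_km(\bt)}\le\log2$, because $q_k\ge e^{-\beta_km(\bt)}$. By (P2), $m(\bt)\le\lambda-H(\bt)\le\lambda_0$ and $b_k=o(e^{-\beta_km(\bt)})$.
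\item If $B=\{\bt\}$ and $W(\bt)>w$, then $\lambda>w$, and (P1) gives $b_k\le Ke^{-\vep\beta_k}/T_k(\bt)$ for some $\vep>0$. Let $\zeta$ be the next exit step. Lemma \ref{lem:hold}, applied to $I\cap(s,\zeta\wedge t]$ given the history, bounds the sum of $1/T_k(\bt)$ over $I\cap(s,t]$ by $K$ for each epoch $I$. Now use \eqref{eq:epochs}.
\end{itemize}
This proves the claim.

There are finitely many histories up to a given time $s$, so by Lemma \ref{lem:cups}(b) the interval $(s,t]$ is long for all large $t$. For large $t$, let $f(t)$ be the largest $s<t$ such that $(s,t]$ is long. Then $f(t)\to\infty$, and $(f(t)+1,t]$ is empty or short. Adding one step does not affect \eqref{eq:window}, because $b_k=o(\rho_k(A))$ and $\rho_k(A)\le K$.

Fix an integer $p\ge1$, and from now on let $s=f^{p}(t)$ be the $p$-th iterate. Then $s\to\infty$ as $t\to\infty$, and $(s,t]$ satisfies \eqref{eq:window}. It is the union of $p$ long intervals $(s_i,s_{i+1}]$, where $s=s_0<\dots<s_p=t$.

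\smallskip
\emph{Step 3: leaving $U$.}
Let $S=\inf\{k\ge s:X_k\notin U\}\wedge t$. On $\{S>s_i\}$, with conditional probability at least $1/2$, there is an exit from a member of $\cB$ during $(s_i,s_{i+1}\wedge S]$. Lemma \ref{lem:exits}, applied to $(s,S]$, gives
\begin{equation}\label{eq:inU}
\PP(X_S\in U)\le\PP(S=t)\le K/p,
\end{equation}
with $K$ independent of $p$.

Suppose next that $X_S$ lies in some $A'\in\cA(Z)\setminus\cB$ and that $X_t\in A$. If $A'$ is a trap, there is an exit from $A'$ after time $s$. The probability of this tends to zero by Lemma \ref{lem:cups}(c). If $A'$ is not a trap, then $\ell(A')>\lambda$. Either $X_s\in A'$, or step $S$ is a flip from $U$ of level at least $\ell(\Omega\setminus A')=\ell(A')>\lambda$. The probabilities of these events tend to zero, by the induction hypothesis and by Lemma \ref{lem:exits} respectively.

\smallskip
\emph{Step 4: no return from $Z$.}
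It remains to show that $\PP(X_S=\bx,\,X_t\in A)\to0$ for each $\bx\in Z$.

Suppose that $W(\bx)<\lambda$. The set $Y=\{\bt:\Phi(\bx,\bt)<\lambda\}$ contains $\bx$, avoids $A$, and has exit level at least $\lambda$. Condition on $X_S=\bx$ and take $\Lambda=(S,t]$. By \eqref{eq:flips} and Lemmas \ref{lem:compare} and \ref{lem:FG}(a), the probability of leaving $Y$ during $\Lambda$ is at most
\[
K\sum_{\bt\in Y}F^\lambda_\Lambda(\bt)\le K\big(G^\lambda_\Lambda(\bx)+\Delta_\Lambda\big)\le K\Big(\sum_{k=s+1}^tb_k+\Delta_\Lambda\Big),
\]
which tends to zero by \eqref{eq:window}.

Suppose instead that $W(\bx)\ge\lambda$. Then $\lambda\le w$ by (P1), and (P2) gives $m(\bx)=W(\bx)-H(\bx)>\lambda_0$. Reaching $A$ requires a flip from $\bx$ during $(s,t]$. The probability of this tends to zero by \eqref{eq:window} and Lemma \ref{lem:burst}.

Together with \eqref{eq:inU}, these bounds give $\limsup_t\PP(X_t\in A)\le K/p$. Since $p$ is arbitrary, \eqref{eq:goal} follows.
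\end{proof}

\section{Concluding remarks}

For the constant increments used in \cite{DA}, Theorem \ref{thm:main} settles the convergence question raised in \cite{FKNS}, for every Hamiltonian, increment and cooling schedule. The theorem also explains the two effects of the offset. It shortens the wait at a strict local minimum, which can make traps easier to leave. It does the same at a ground state, which can shift weight to configurations that are not optimal. Proposition \ref{prop:vanish} locates the decay exponent $\kappa$ at which the second effect takes over.

Two cases are not covered. The first is convergence in probability for resonant increments, where part (a) of the theorem and Proposition \ref{prop:nec} still hold but we have no complete criterion. The second is that of nonconstant increments with $\beta_k\delta_k$ unbounded. There the amount by which the offset overshoots $m(\bs)$ matters and varies with time.

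Finally, our results are asymptotic. It would be interesting to know whether the offset also improves the optimal finite-time exponent, which without it equals that of SA \cite{FS}.

\end{document}
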